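\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}[lemm]{Proposition}
\newtheorem{theomain}{Theorem}
\theoremstyle{definition}
\newtheorem{rema}[lemm]{Remark}
\newenvironment{important}{\begin{quote}\itshape}{\end{quote}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Bad cycles of the Leader Rule with many candidates: limit laws in the Impartial Culture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} In Approval Voting, an electorate that answers each poll with Laslier's Leader Rule can be trapped in a cycle that misses the Condorcet winner. In Kloeckner's simulations of the Impartial Culture, which stop at eight candidates, such bad cycles become more frequent as candidates are added. They are also several times more frequent when voters never approve anybody below a personal threshold.

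We find the limits of both frequencies, conditionally on the existence of a Condorcet winner, when the number $m$ of candidates tends to infinity and the number of voters grows faster than $(\log m)^3$. For the Leader Rule, the probability that a bad cycle exists tends to $1-\frac12e^{5/8}\approx 6.59\%$. We also obtain Poisson limits for the cycles of leaders, and a geometric limit for the number of changes of leader. With independent thresholds of any fixed non-trivial law, the probability tends to $0$. For the uniform thresholds of the simulations it is $m^{-\kappa+o(1)}$, where $\kappa=\frac{95}{6}-5\sqrt{10}\approx0.022$. The comparison between the two heuristics is thus eventually reversed.
\end{abstract}

\section{Introduction}

\paragraph*{Polls and the Leader Rule.}
In Approval Voting, each voter has to decide where to cut her ranking of the candidates. Laslier \cite{Las09} derived from a model of large electorates a simple way of doing so after seeing a poll: approve everybody you prefer to the leader, and approve the leader if you prefer her to the runner-up. He showed that when there is a Condorcet winner, this \emph{Leader Rule} has an equilibrium, and that all its equilibria elect her.

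Kloeckner \cite{Klo20} asked whether successive polls find such an equilibrium. With four candidates they need not: the \emph{Polling Dynamics}, which sends each poll to the next one, can have a \emph{bad cycle}, that is, a periodic orbit along which somebody other than the Condorcet winner leads. He also considered a \emph{Modified Leader Rule}, under which a voter can treat all candidates below a personal threshold as equally unacceptable.

\paragraph*{Do bad cycles take over when candidates are many?}
Among random profiles of the Impartial Culture that have a Condorcet winner, the proportions with a bad cycle (possibly a bad equilibrium) reported in \cite{Klo20} are as follows, for $10$ or $20$ voter types.
\[
\begin{array}{l|cccc}
\text{number of candidates} & 3 & 4 & 6 & 8\\ \hline
\text{Leader Rule} & 0 & 0.3\% & 1.3\% & 2.0\%\\
\text{Modified Leader Rule} & 2.1\% & 3.5\% & 6.3\% & 8.0\%
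\end{array}
\]
We ask where these two rows go. A single bad cycle anywhere among the $m(m-1)$ possible outcomes is enough for a profile to be counted. One could therefore expect both rows to tend to $100\%$, the second one faster.

\paragraph*{Main results.}
For large electorates, neither row does. Throughout, we condition on the existence of a Condorcet winner, we let $m\to\infty$, and we assume that the number of voters is much larger than $(\log m)^3$. Unequal weights, such as those of \cite{Klo20}, are allowed; see hypothesis \eqref{H} below.

Theorem \ref{t:LR} in Section \ref{s:LR} shows that under the Leader Rule, the probability of a bad cycle tends to
\[1-\tfrac12e^{5/8}=0.06587\ldots\]
Theorem \ref{t:time} shows that these cycles attract a vanishing proportion of the outcomes. From a given initial poll, the number of changes of leader needed to reach the Condorcet winner has in the limit a geometric law of mean $2$.

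Theorem \ref{t:MLR} in Section \ref{s:MLR} shows that under the Modified Leader Rule, the probability of a bad cycle tends to $0$ for every fixed non-trivial law of the thresholds. For the law used in \cite{Klo20}, it gives the exact exponent of decay.
\begin{important}
In the Impartial Culture, thresholds favor bad cycles in simulations with few candidates, but they suppress them in the limit of many candidates and voters.
\end{important}
These are asymptotic statements, and they are consistent with the table. The exponent is so small that $m^{-\kappa}$ falls to $\frac12$ only around $m=5\cdot10^{13}$.

\paragraph*{Where the constant comes from.}
Here is the idea of the proof. In suitable units, the margin of $c$ over $a$ is $X_c-X_a+Z_{ca}$, with nearly independent Gaussian terms. When $a$ loses the lead, she loses it to her \emph{challenger}, the candidate $c$ who maximizes $X_c+Z_{ca}$. This maximum is close to a deterministic level $u$. A candidate $*$ is a Condorcet winner roughly when $X_*>u$, and since this is rare, she typically clears the level only barely. She is then the challenger of $a$ when $Z_{*a}>0$, which is a fair coin toss.

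A random map has about $1/k$ cycles of length $k$, and each survives these tosses with probability $2^{-k}$. Lengths $1$ and $2$ are impossible, and $\sum_{k\ge3}2^{-k}/k=\log2-\frac58$. Thresholds break the balance: they place the Condorcet winner strictly above the level of the challengers.

\paragraph*{Related work.}
The closest work is \cite{Klo20}, from which we take the model. Other numerical studies of strategic Approval Voting include \cite{Las10} and, for three candidates, \cite{DMN23}. For Plurality, the average-case welfare of iterative voting is analyzed in \cite{KX24}, and synchronous dynamics in \cite{WBW26}. We know of no earlier limit theorem for the cycles of the Leader Rule.

The Gaussian description of majority margins is classical; see \cite{May71,HT20}. The probability that a Condorcet winner exists among many candidates was studied by May \cite{May71}, Sauermann \cite{Sau22} and Pittel \cite{Pit25}. As in \cite{Sau22}, we condition on the utilities of selected candidates to make the others independent. Cycles of random maps are treated by Harris \cite{Har60}, and best-response cycles of random games in \cite{PHF17,KLZ26}. In our setting the duels of a given candidate are strongly correlated, and we condition on an event of vanishing probability. The factor $2^{-k}$ comes from these two features together. Our main external tool is a coupling inequality of Zaitsev \cite{Zai87}.

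\section{Polling Dynamics and the challenger map}

\subsection{Notation and random model}

Let $A$ be a set of $m\ge3$ candidates, and let the voter types $i=1,\dots,n$ have weights $w_i>0$. Fix a probability law $\nu$ on $[0,1)$. Each type draws a threshold $L^i$ of law $\nu$ and utilities $(U^i_a)_{a\in A}$ uniform on $[0,1]$, all independently. Its preferences are
\[c\succ_i a\iff U^i_c>\max(U^i_a,L^i),\]
so that the candidates below the threshold are tied for last. The law $\nu=\delta_0$ gives the usual Impartial Culture. When $\nu$ is uniform, the threshold is ranked like an additional candidate, which is the model of \cite{Klo20}.

Let $N_{ca}$ be the total weight of the types with $c\succ_i a$. A candidate $*$ is a \emph{Condorcet winner} when $N_{*c}>N_{c*}$ for all $c\neq *$.

An \emph{outcome} is an ordered pair $ab$ of distinct candidates, the leader and the runner-up. After $ab$, type $i$ approves every $c\succ_i a$, and approves $a$ if $a\succ_i b$. For $\nu=\delta_0$ this is the Leader Rule. For other laws it is the Modified Leader Rule of \cite{Klo20}. Indeed, since ties occur only in last place, the additional clauses of that rule affect only totally indifferent types, whose ballots do not change the ranking.

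In the next poll, $a$ thus scores $N_{ab}$ and each $c\ne a$ scores $N_{ca}$. The first two candidates form the outcome $\psi(ab)$, ties being broken by a fixed order on $A$. The map $\psi$ is the (shifted) Polling Dynamics, and its fixed points are the \emph{equilibria}. A \emph{bad cycle} is a periodic orbit of $\psi$, possibly an equilibrium, in which some leader is not the Condorcet winner.

All limits are taken along sequences of electorates such that
\begin{equation}\label{H}\tag{H}
m\to\infty\qquad\text{and}\qquad(\log m)^3\,\frac{\max_i w_i^2}{\sum_i w_i^2}\to0 .
\end{equation}
For equal weights the second condition reads $n/(\log m)^3\to\infty$. A quantity is \emph{negligible} if it is $O(m^{-C})$ for every $C$.

We fix a candidate $*$, denote by $\cC$ the event that she is the Condorcet winner, and set $\PP_*=\PP(\,\cdot\mid\cC)$. Our estimates are uniform in the names of the candidates involved. It is therefore enough to prove the theorems under $\PP_*$.

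\begin{rema}
In \cite{Klo20} the weights are independent and uniform on $[0,1]$. If $n/(\log m)^3\to\infty$, then $\sum w_i^2\ge n/4$ outside an event of negligible probability. We shall see that under \eqref{H}, $\PP(\cC)$ is at least a negative power of $m$. Our theorems thus also hold for these random weights.
\end{rema}

\subsection{Reduction to a map on candidates}

Rank the candidates $c\neq a$ by decreasing $N_{ca}$, with the same tie-breaking order. We call the first one the \emph{challenger} $f(a)$ of $a$, and denote the second one by $f_2(a)$.

\begin{lemm}\label{l:red}
Assume that $*$ is a Condorcet winner.
\begin{enumerate}
\item[(i)] The outcome $\psi(ab)$ is one of $af(a)$, $f(a)a$ and $f(a)f_2(a)$. The outcome ${*}f(*)$ is an equilibrium.
\item[(ii)] Along a periodic orbit that is not an equilibrium, the successive leaders run through a cycle of $f$. If $f$ has a cycle avoiding $*$, there is a bad cycle.
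\item[(iii)] Suppose that preferences have no ties. Then $*$ never loses the lead, and nobody else leads three times in a row. The sets of leaders of bad cycles are exactly the cycles of $f$ avoiding $*$, and these have length at least $3$.
\end{enumerate}
\end{lemm}

\begin{proof}
After $ab$, the first two candidates other than $a$ are $f(a)$ and $f_2(a)$. Together with $N_{*f(*)}>N_{f(*)*}$, this gives (i).

If $a$ leads three times in a row, the last two of these outcomes both equal $af(a)$, which is then an equilibrium. On any other periodic orbit, each leader $a$ therefore hands over to $f(a)$. Conversely, the outcomes whose leader lies in a given cycle of $f$ form an invariant set, which contains a periodic orbit. This proves (ii).

Without ties, $N_{ab}+N_{ba}$ is the total weight $w$. Then $N_{*b}>w/2>N_{c*}$ for all $b,c\neq *$, so $*$ keeps the lead. For $a\ne *$ we have $N_{f(a)a}\ge N_{*a}>w/2$, so $f(a)$ wins her duel against $a$. This rules out both the equilibrium $af(a)$ and cycles of $f$ of length $2$ avoiding $*$. The rest follows from the proof of (ii).
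\end{proof}

\section{Gaussian approximation of the duels}

\subsection{Decomposition of the scores}

We rescale the weights so that $\sum w_i^2=12$, and apply Hoeffding's decomposition \cite{Hoe48}. For a given threshold $L$, write
\[\one\{U>\max(V,L)\}=\mu+\alpha(U)+\beta(V)+\zeta(U,V),\]
where
\[\mu=\tfrac12(1-L^2),\qquad \alpha(U)=U\one\{U>L\}-\mu,\qquad \beta(V)=1-\max(V,L)-\mu .\]
The functions $\alpha$ and $\beta$ have mean zero, and $\zeta$ has mean zero in each variable. Summing over the types with their weights gives
\begin{equation}\label{e:dec}
N_{ca}=M+X_c+Y_a+Z_{ca},
\end{equation}
the four terms coming from $\mu,\alpha,\beta,\zeta$ respectively. We call the family $(X_a,Y_a,Z_{ab})$ the \emph{array}. Setting
\[S_{ca}=X_c+Z_{ca},\]
we see that $f(a)$ and $f_2(a)$ have the two largest values of $S_{ca}$.

The entries of the array are centered. Two entries indexed by different sets of candidates are uncorrelated, as one sees by integrating over a utility that occurs in only one of them. The remaining covariances are
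\begin{equation}\label{e:cov}
\begin{gathered}
\Var X_a=x,\qquad\Var Y_a=y,\qquad\Var Z_{ab}=z,\\
\Cov(X_a,Y_a)=-z,\qquad\Cov(Z_{ab},Z_{ba})=-y,
\end{gathered}
\end{equation}
where
\begin{gather*}
x=\EE[1+6L^2-4L^3-3L^4],\qquad y=\EE[1-6L^2+8L^3-3L^4],\\
z=\EE[1-4L^3+3L^4].
\end{gather*}
To check this, fix $L$. The means of $(\mu+\alpha)^2$, $(\mu+\beta)^2$ and $(\mu+\alpha)(\mu+\beta)$ are
\[\tfrac13(1-L^3),\qquad\tfrac13(1-3L^2+2L^3),\qquad\tfrac16(1-3L^2+2L^3).\]
The indicator equals its own square, and its product with the transposed indicator vanishes. Hence $\EE\zeta^2=\mu-\mu^2-\EE\alpha^2-\EE\beta^2$ and $\EE[\zeta(U,V)\zeta(V,U)]=-\mu^2-2\EE[\alpha\beta]$, and \eqref{e:cov} follows.

If $\nu=\delta_0$, then $x=y=z=1$, $Y_a=-X_a$ and $Z_{ab}=-Z_{ba}$. Otherwise
\begin{equation}\label{e:strict}
x-y=12\,\EE[L^2(1-L)]>0,\qquad z-y=6\,\EE[L^2(1-L)^2]>0,\qquad xy>z^2 .
\end{equation}
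The last inequality is Cauchy--Schwarz. It is strict because, for $0<L<1$, $\alpha$ has a jump while $\beta$ is continuous and non-zero. In particular, the covariance \eqref{e:cov} is positive definite when $\nu\ne\delta_0$.

\subsection{Couplings}

The \emph{Gaussian array} is the centered Gaussian family with the same covariances. We use the same letters for its entries, and $G$ denotes a standard normal variable. Put
\[\ell=\sqrt{2\log m},\qquad\tau=\max_i w_i .\]
By \eqref{H}, $\tau\ell^3\to0$. Choose $K\to\infty$ so slowly that $\delta:=K^3\tau\ell^2$ satisfies $\delta\ell\to0$.

For $J\subsetneq A$, let $\cF_J$ be generated by the thresholds and by the utilities of the members of $J$. Given $\cF_J$, the vectors
\[V_{c,J}=\big(X_c,\ Y_c,\ (Z_{ca},Z_{ac})_{a\in J}\big),\qquad c\notin J,\]
are independent, identically distributed and centered. We say that $J$ is \emph{regular} if each entry of their conditional covariance matrix is within $K\tau\ell$ of its expectation. This event belongs to $\cF_J$, and subsets of regular sets are regular.

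\begin{lemm}\label{l:coup}
Outside an event of negligible probability, all sets $J$ are regular. Moreover, for $J$ of bounded size, each of the following can be coupled with its counterpart in the Gaussian array so that all coordinates differ by at most $\delta$, except with uniformly negligible probability:
\begin{enumerate}
\item[(a)] the restriction of the array to $J$;
\item[(b)] the vector $V_{c,J}$, conditionally on any value of $\cF_J$ for which $J$ is regular.
\end{enumerate}
\end{lemm}

\begin{proof}
A conditional covariance has the form $\sum w_i^2\xi_i$, where the $\xi_i$ are independent, bounded, and involve at most two members of $J$. Since $\sum w_i^4\le12\tau^2$, Hoeffding's inequality bounds the probability of a deviation $K\tau\ell$ by $2e^{-\Omega(K^2\ell^2)}$. There are $O(m^2)$ such quantities in all, whence the first claim.

Zaitsev's inequality \cite{Zai87}, in the form \cite[(1.1)]{BM06}, states the following. A sum of independent centered vectors of $\mathbb R^d$, each of norm at most $B$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds a given $\varepsilon>0$ with probability at most $C_1d^2\exp(-C_2\varepsilon/(d^2B))$, where $C_1,C_2>0$ are universal. We apply it with $d$ bounded, $B=O(\tau)$ and $\varepsilon=\delta/2$. The failure probability is $O(e^{-\Omega(K^3\ell^2)})$, which proves (a).

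For (b), it remains to replace the conditional covariance $\Sigma'$ by its expectation $\Sigma$. When $\nu=\delta_0$ we first discard the redundant coordinates $Y_c,Z_{ac}$. Then $\Sigma$ is a fixed positive definite matrix, so $\|\Sigma'^{1/2}-\Sigma^{1/2}\|=O(K\tau\ell)$. Apply both square roots to the same standard Gaussian vector. Its norm exceeds $K\ell$ with negligible probability, and otherwise the images differ by $O(K^2\tau\ell^2)=o(\delta)$.
\end{proof}

\section{Bad cycles of the Leader Rule}\label{s:LR}

Let $C_k$ be the number of sets of $k$ candidates that occur as the set of leaders of a bad cycle.

\begin{theomain}\label{t:LR}
Consider the Leader Rule in the Impartial Culture ($\nu=\delta_0$), assume \eqref{H}, and condition on the existence of a Condorcet winner. Then:
\begin{itemize}
\item $C_1=C_2=0$, and the $C_k$, $k\ge3$, converge jointly in law to independent Poisson variables of means $1/(k2^k)$;
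\item $\sum_kC_k$ converges in law to a Poisson variable of mean $\log2-\frac58$.
\end{itemize}
In particular, the probability that there is a bad cycle tends to $1-\frac12e^{5/8}$.
\end{theomain}

\begin{theomain}\label{t:time}
In the same setting, choose an initial outcome independently of the profile. Let $T$ be the number of changes of leader until the Condorcet winner leads, with $T=\infty$ if she never does. For each $k\ge1$, the probability that $T=k$ tends to $2^{-k}$. She leads all polls from the $2T$-th on, and the proportion of outcomes attracted by bad cycles tends to $0$ in probability.
\end{theomain}

The rest of this section proves both theorems. Here \eqref{e:dec} reads $N_{ca}=\frac12\sum w_i+S_{ca}-X_a$, so that
\[\cC=\{S_{c*}<X_*\text{ for all }c\ne *\}.\]
In the Gaussian array, the $X_a$ and the $Z_{ab}$ (one for each unordered pair) are independent standard normal variables.

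\subsection{Competing against the other candidates}

Let $q(s)=m\,\PP(\sqrt2G>s)$ and define $u$ by $q(u)=1$, so that $u\sim\sqrt2\,\ell$. The usual Gaussian tail estimates give
\begin{equation}\label{e:mills}
q(s+\theta)=q(s)e^{O(|\theta|\ell)}\quad(0\le s\le2u,\ |\theta|\le1),\qquad q(u\pm\varepsilon)=e^{\mp(1+o(1))\varepsilon u/2}
\end{equation}
for fixed $\varepsilon>0$. With $\eta=\sqrt{\delta\ell}$, we define two non-decreasing approximations of $e^{-q}$, with values in $[0,1]$:
\[\phi_+(s)=e^{-(1-\eta)\min(q(s),\ell^3)},\qquad\phi_-(s)=e^{-(1+\eta)q(s)}\one\{q(s)\le\ell^3\}.\]
For fixed $\varepsilon>0$, $\phi_\pm(u+\varepsilon)$ tends to $1$ and $\phi_\pm(u-\varepsilon)$ is negligible.

\begin{lemm}\label{l:crowd}
Let $I\subset J$ with $|J|\le\ell^3$, and let $(s_a)_{a\in I}$ be $\cF_J$-measurable. When $J$ is regular, the probability
\[\PP\big(S_{ca}\le s_a\text{ for all }a\in I,\ c\notin J\ \big|\ \cF_J\big)\]
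lies between $(1-o(1))\prod_{a\in I}\phi_-(s_a)$ and $(1+o(1))\prod_{a\in I}\phi_+(s_a)$, uniformly. The same holds with strict inequalities.
\end{lemm}

\begin{proof}
We may assume $q(s_a)\le\ell^3$ for all $a$. Otherwise the lower bound is zero, and for the upper bound we raise $s_a$ without changing $\phi_+(s_a)$. Thus $s_a\ge u-o(1)$.

Fix $c\notin J$ and let $E_a$ be the event that $c$ violates the inequality at $a$. All probabilities are conditional on $\cF_J$. Lemma \ref{l:coup}(b) for the set $\{a\}$ and \eqref{e:mills} give
\[m\,\PP(E_a)=(1+O(\delta\ell))\,q(s_a)+O(m^{-2}),\]
the last term covering the case $s_a>2u$. For $a\ne b$, the variable $S_{ca}+S_{cb}$ has variance $6$ in the Gaussian array. The same lemma for $\{a,b\}$ gives, up to a negligible term,
\[\PP(E_a\cap E_b)\le\PP\big(\sqrt6G\ge2u-o(1)\big)=m^{-4/3+o(1)}.\]
By Bonferroni's inequalities, $p=\PP(\bigcup E_a)$ satisfies $mp=(1+O(\delta\ell))\sum_a q(s_a)+o(1)$, and in particular $mp=O(\ell^6)$. The probability we want is $(1-p)^{m-|J|}=e^{-mp+o(1)}$. Since $\delta\ell=o(\eta)$, the bounds follow.
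\end{proof}

Set $H_1=\sqrt2G$ and $H_2=G$, and let $p_j=\PP(H_j>u)$. Thus $p_1=1/m$ and $p_2=m^{-2+o(1)}$.

\begin{lemm}\label{l:tilt}
For $j\in\{1,2\}$ and $|\theta|\le2\delta$, we have $\EE\,\phi_\pm(H_j+\theta)=(j+o(1))\,p_j$. For fixed $\varepsilon>0$, the event $|H_j-u|>\varepsilon$ contributes $o(p_j)$ to this expectation.
\end{lemm}

\begin{proof}
From $\PP(G>s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$ and $\delta\ell\to0$ we get
\[\PP(H_j+\theta>s)=(1+o(1))\,p_j\,q(s)^j\qquad\text{uniformly for }|s-u|\le1 .\]
So $Q=q(H_j+\theta)$ satisfies $\PP(Q\le t)=(1+o(1))p_jt^j$ for $q(u+1)\le t\le\ell^3$, where $q(u+1)\to0$. For $\lambda\to1$ it follows that
\[\EE\,e^{-\lambda\min(Q,\ell^3)}=e^{-\lambda\ell^3}+\int_0^{\ell^3}\lambda e^{-\lambda t}\,\PP(Q\le t)\,dt=(j!+o(1))\,p_j .\]
The cut-off in $\phi_-$ changes this by a negligible amount, and $j!=j$. Finally, $\PP(H_j>u+\varepsilon)=o(p_j)$, and $\phi_\pm(H_j+\theta)$ is negligible when $H_j<u-\varepsilon$.
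\end{proof}

\subsection{Prescribing a few challengers}

The next proposition contains the coin tosses announced in the introduction.

\begin{prop}\label{p:pattern}
We have $\PP(\cC)=(2+o(1))p_2$. Let $I\subset A\setminus\{*\}$ have bounded size, and let $\pi:I\to A$ be injective, with no fixed point and no cycle of length $2$. If $k$ is the number of $a\in I$ such that $\pi(a)\neq *$, then
\[\PP_*(f=\pi\text{ on }I)=(1+o(1))\,2^{-|I|}\,m^{-k}.\]
\end{prop}

\begin{proof}
We show that $\PP(\cC,\ f=\pi\text{ on }I)=(2+o(1))\,p_2\,2^{-|I|}m^{-k}$. The first claim is the case $I=\varnothing$.

Put $I'=\{a\in I:\pi(a)\ne *\}$ and $J=I\cup\pi(I)\cup\{*\}$. Let $s_a=S_{\pi(a)a}$ for $a\in I$, and set $s_*=X_*$ and $\pi(*)=*$. Our event implies
\[S_{ca}\le s_a\qquad\text{for all }a\in I\cup\{*\}\text{ and }c\notin\{a,\pi(a)\},\]
and it is implied by the strict form of these inequalities. We apply Lemma \ref{l:crowd} to those with $c\notin J$, and then Lemma \ref{l:coup}(a). Up to a factor $1+o(1)$ and a negligible term, the probability lies between the two expectations
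\[\EE\Big[\one_{B_\pm}\prod_{a\in I\cup\{*\}}\phi_\pm(s_a\pm2\delta)\Big]\]
computed in the Gaussian array. Here $B_\pm$ is the event that $S_{ba}<s_a\pm5\delta$ for all $a\in I\cup\{*\}$ and $b\in J\setminus\{a,\pi(a)\}$.

By the hypotheses on $\pi$, the Gaussian variables $s_a$ ($a\in I'\cup\{*\}$) and $Z_{*a}$ ($a\in I$) are independent. Use $\prod_{a\in I'\cup\{*\}}\phi_\pm(s_a\pm2\delta)$ as a density. By Lemma \ref{l:tilt} its total mass is $(2+o(1))p_2m^{-k}$, and under the normalized measure each of these $s_a$ equals $u+o(1)$ in probability. The conditional law of the array given these variables is unchanged. In particular, the $Z_{*a}$ remain independent standard normal variables. We examine the remaining factors, with all error terms understood in probability.
\begin{itemize}
\item If $\pi(a)=*$ and $a\in I$, then $s_a=u+Z_{*a}+o(1)$. The factor $\phi_\pm(s_a\pm2\delta)$ equals $\one\{Z_{*a}>0\}+o(1)$.
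\item If $a\in I'$, the condition of $B_\pm$ with $b=*$ reads $s_*+Z_{*a}<s_a\pm5\delta$. Its indicator equals $\one\{Z_{*a}<0\}+o(1)$.
\item In a condition with $b\ne *$, the conditional mean of $X_b$ is $0$ or $s_{\pi^{-1}(b)}/2$. Since $b\neq\pi(a)$, that of $Z_{ba}$ is $0$ or $-s_b/2$. Hence $S_{ba}\le u/2+O(1)$, whereas $s_a=u+O(1)$. The condition holds with probability tending to $1$.
\end{itemize}
All factors lie in $[0,1]$, so the normalized expectation tends to $2^{-|I|}$.
\end{proof}

\begin{rema}
The probability that some Condorcet winner exists is thus equivalent to $2mp_2\sim\sqrt{8\pi\log m}/m$. This agrees with May's asymptotics for an infinite electorate \cite{May71}.
\end{rema}

\subsection{Excluding long cycles}

We also need a bound that is uniform in the length of the cycle. Let $\cC'$ be the event that $\cC$ holds, that all sets are regular, and that $X_*\ge u-\frac1{10}$. By Lemma \ref{l:crowd} with $I=J=\{*\}$, the probability of $\cC\setminus\cC'$ is negligible.

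\begin{lemm}\label{l:long}
Let $m$ be large and $3\le k\le4\log m$. Let $a_1,\dots,a_{k+1}\ne *$ be distinct, except that $a_{k+1}=a_1$ is allowed. Then
\[\PP_*\big(\cC',\ f(a_i)=a_{i+1}\text{ for }1\le i\le k\big)\le2\Big(\frac2{3m}\Big)^k .\]
\end{lemm}

\begin{proof}
Put $S_i=S_{a_{i+1}a_i}$ and $J=\{*,a_1,\dots,a_{k+1}\}$. On the event considered, $X_*+Z_{*a_i}\le S_i$. So for each $i$, either $Z_{*a_i}\le\frac15$ or $S_i>u+\frac1{10}$. By Lemma \ref{l:crowd}, the unconditional probability is at most $1+o(1)$ times the sum of the $2^k$ terms
\begin{equation}\label{e:term}
\EE\Big[\one\{J\text{ regular}\}\,\phi_+(X_*)\prod_{i=1}^kg_i(S_i)\,h_i(Z_{*a_i})\Big],
\end{equation}
where each pair $(g_i,h_i)$ is either $(\phi_+,\one_{(-\infty,1/5]})$ or $(\one_{(u+1/10,\infty)},1)$. The $g_i$ are non-decreasing and the $h_i$ are non-increasing. Set
\[\bar g_i=\EE\,g_i(\sqrt2G+2\delta),\qquad\bar h_i=\EE\,h_i(G-\delta).\]
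For the first choice, $m\bar g_i\bar h_i\to\PP(G\le\frac15)<0.58$. For the second, $m\bar g_i\bar h_i\to0$. In both cases $\bar g_i\ge m^{-2}$ and $\bar h_i\ge\frac12$, so a negligible additive error only changes a product $\bar g_i\bar h_j$ by a factor $1+o(1)$.

We bound \eqref{e:term} by integrating the utilities of one candidate at a time. At each step we retain the regularity of the remaining set, and apply Lemma \ref{l:coup}(b) to at most three of its members.

Suppose first that $a_{k+1}\ne a_1$. Integrating $a_{k+1}$ yields at most $(1+o(1))\bar g_k$. Then, for $i=k,\dots,2$, the candidate $a_i$ occurs only in $g_{i-1}(S_{a_ia_{i-1}})h_i(Z_{*a_i})$. The Gaussian counterparts of the two arguments are independent, so she yields at most $(1+o(1))\bar g_{i-1}\bar h_i$. Finally, $a_1$ yields at most $(1+o(1))\bar h_1$.

Suppose now that $a_{k+1}=a_1$. We start with $a_k$, who occurs in
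\[g_{k-1}(X_{a_k}+Z_{a_ka_{k-1}})\ h_k(Z_{*a_k})\ g_k(X_{a_1}+Z_{a_1a_k}).\]
Since $a_{k-1}\ne a_1$, she yields at most $\bar g_{k-1}\bar h_k\Gamma(X_{a_1})$, where $\Gamma(s)=\EE\,g_k(s+G+\delta)+m^{-3}$. The term $m^{-3}$ absorbs the failure of the coupling. We treat $a_{k-1},\dots,a_2$ as before. Then $a_1$ occurs only in $\Gamma(X_{a_1})h_1(Z_{*a_1})$. As $\Gamma$ is bounded and non-decreasing, with $\EE\,\Gamma(G+\delta)=\bar g_k+m^{-3}$, she yields at most $(1+o(1))\bar g_k\bar h_1$.

In both cases we end with $\EE\,\phi_+(X_*)\le(2+o(1))p_2$. Summing the $2^k$ terms and dividing by $\PP(\cC)$, we obtain at most $(1+o(1))\big((0.58+o(1))/m\big)^k$, with error terms independent of $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:LR}]
By Lemma \ref{l:red}(iii), $C_k$ is the number of cycles of $f$ of length $k$ avoiding $*$, and $C_1=C_2=0$. Fix integers $r_3,\dots,r_j\ge0$ and let $d=\sum kr_k$. There are $(1+o(1))m^d/\prod k^{r_k}$ ways to choose, for each $k$, an ordered list of $r_k$ oriented $k$-cycles in $A\setminus\{*\}$, all of them disjoint. By Proposition \ref{p:pattern}, each choice consists of cycles of $f$ with probability $(1+o(1))(2m)^{-d}$. Since distinct cycles of a map are disjoint,
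\[\EE_*\prod_{k=3}^jC_k(C_k-1)\cdots(C_k-r_k+1)\longrightarrow\prod_{k=3}^j\Big(\frac1{k2^k}\Big)^{r_k}.\]
The method of factorial moments gives the joint Poisson limit.

Let $k_0=\lfloor4\log m\rfloor$. A cycle longer than $k_0$ contains a path of $k_0$ steps through distinct candidates. Lemma \ref{l:long} therefore gives, for fixed $j\ge2$,
\[\PP_*\Big(\sum_{k>j}C_k>0\Big)\le o(1)+2\sum_{k>j}\Big(\frac23\Big)^k+2m\Big(\frac23\Big)^{k_0}.\]
The last term tends to $0$, because $4\log\frac32>1$. Letting $m\to\infty$ and then $j\to\infty$, we find that $\sum_k C_k$ converges to a Poisson variable of mean $\sum_{k\ge3}1/(k2^k)=\log2-\frac12-\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:time}]
We may fix the initial leader $a_0$. She is the Condorcet winner with conditional probability $1/m$, so assume $a_0\ne *$. By Lemma \ref{l:red}, $T=k$ if and only if $f$ follows a path $a_0,a_1,\dots,a_{k-1},*$ of distinct candidates. These are $(1+o(1))m^{k-1}$ disjoint events. By Proposition \ref{p:pattern}, each has probability $(1+o(1))2^{-k}m^{-(k-1)}$, so $\PP_*(T=k)\to2^{-k}$.

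The bound $2T$ follows from Lemma \ref{l:red}(iii). Since the limits $2^{-k}$ add up to $1$, we have $\PP_*(T=\infty)\to0$. Taking the initial outcome uniformly at random gives the last claim.
\end{proof}

\section{Bad cycles of the Modified Leader Rule}\label{s:MLR}

\begin{theomain}\label{t:MLR}
Consider the Modified Leader Rule with a fixed law of thresholds $\nu\ne\delta_0$ on $[0,1)$, assume \eqref{H}, and condition on the existence of a Condorcet winner. Then:
\begin{itemize}
\item the probability that there is a bad cycle, bad equilibria included, is $O(m^{-\theta})$ for some $\theta>0$ depending only on $\nu$;
\item if $\nu$ is uniform, this probability is $m^{-\kappa+o(1)}$, where $\kappa=\frac{95}6-5\sqrt{10}=0.02194\ldots$
\end{itemize}
\end{theomain}

We first locate the Condorcet winner relative to the challengers. We then bound each way in which a bad cycle can arise, and finally show that in the uniform case cycles of three leaders attain the bound.

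\subsection{The advantage of the Condorcet winner}

Define the constants
\[s=x+z,\qquad t=y+z,\qquad\sigma=\sqrt s,\qquad\rho=\sqrt{s+3t},\]
and the variables $D_a=X_a-Y_a$ and $R_{ca}=D_c+Z_{ca}-Z_{ac}$. By \eqref{e:dec}, $N_{ca}-N_{ac}=R_{ca}-D_a$, so that
\[\cC=\{R_{c*}<D_*\text{ for all }c\neq *\}.\]
By \eqref{e:cov},
\[\Var S_{ca}=\sigma^2,\qquad\Var R_{ca}=\rho^2,\qquad\Var D_a=\Cov(S_{ca},R_{ca})=s+t,\qquad\Cov(X_a,D_a)=s .\]
Write $X_*=\frac s{s+t}D_*+X'$. The variable $X'$ is uncorrelated with $D_*$, and its variance is $r=x-s^2/(s+t)>0$. The key quantity is
\[\gamma=\frac{s\rho}{s+t}-\sigma=\frac{\sigma}{s+t}\big(\sigma\rho-(s+t)\big).\]
We have $\sigma^2\rho^2-(s+t)^2=t(x-y)$. Thus $\gamma$ vanishes for the Leader Rule, while here $\gamma>0$ by \eqref{e:strict}.

Any other fixed value of $\sum w_i^2$ would do equally well in this section. For uniform $\nu$ we take $60$ instead of $12$, which gives $(x,y,z)=(7,2,3)$ and
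\[s=10,\quad t=5,\quad\rho=5,\quad r=\tfrac13,\quad\gamma=\tfrac{10}3-\sqrt{10}=0.171\ldots,\quad\kappa=\tfrac34\gamma^2 .\]

An \emph{arrow} $a\to c$, with head $c$, is called \emph{strong} if $S_{ca}\ge\sigma\ell-1$. Let $\cG$ be the event that, for every $a$, the arrows $a\to f(a)$ and $a\to f_2(a)$ are strong and $\max_cR_{ca}\ge\rho\ell-1$. Then
\begin{equation}\label{e:D}
D_*\ge\rho\ell-1\qquad\text{on }\cC\cap\cG .
\end{equation}

\begin{lemm}\label{l:G}
The complement of $\cG$ has negligible probability, and $\PP(\cC)=m^{-\chi+o(1)}$ with $\chi=\rho^2/(s+t)$.
\end{lemm}

\begin{proof}
Condition on $\cF_{\{a\}}$, with $\{a\}$ regular. The number of strong arrows leaving $a$ is binomial. By Lemma \ref{l:coup}(b), its mean is at least $(m-1)\PP(G\ge\ell-\frac1{2\sigma})-o(1)=e^{\Omega(\ell)}$. It is therefore less than $2$ with negligible probability. The same argument applies to $R_{ca}$.

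The upper bound on $\PP(\cC)$ follows from \eqref{e:D} and Lemma \ref{l:coup}(a). Conversely, fix $\varepsilon>0$. If $\{*\}$ is regular and $D_*>(\rho+\varepsilon)\ell$, then Lemma \ref{l:coup}(b) and a union bound show that $\cC$ has conditional probability $1-o(1)$. Hence $\PP(\cC)\ge m^{-(\rho+\varepsilon)^2/(s+t)-o(1)}$.
\end{proof}

All our upper bounds come from the following estimate.

\begin{lemm}\label{l:chern}
Consider a fixed number $k\ge0$ of arrows, with distinct heads different from $*$, no two of which join the same pair of candidates. Let $S_1,\dots,S_k$ be their variables $S_{ca}$. Let $W$ be a fixed linear combination of entries of the array, of variance $v>0$, uncorrelated with $D_*,S_1,\dots,S_k$. Given constants $g>0$ and $d_1,\dots,d_k$, let $E$ be the event that all $k$ arrows are strong and
\[W+\sum_id_i(S_i-\sigma\ell)\ge g\ell-1 .\]
If $\lambda>0$ satisfies $\lambda d_i\le1/\sigma$ for all $i$, then
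\[\PP_*(E)\le m^{-k-\theta+o(1)},\qquad\text{where }\theta=2\lambda g-\lambda^2v .\]
In particular one can always take $\theta>0$, and one can take $\theta=g^2/v$ if $d_ig/v\le1/\sigma$ for all $i$.
\end{lemm}

\begin{proof}
The variables $D_*,S_1,\dots,S_k,W$ are uncorrelated, so
\[\Lambda=\frac\rho{s+t}D_*+\frac1\sigma\sum_iS_i+\lambda W\]
has variance $\chi+k+\lambda^2v$. For a strong arrow, $S_i/\sigma\ge\ell+\lambda d_i(S_i-\sigma\ell)-O(1)$. With \eqref{e:D}, this gives $\Lambda\ge(\chi+k+\lambda g)\ell-O(1)$ on $E\cap\cC\cap\cG$. Pass to the Gaussian array by Lemma \ref{l:coup}(a), and apply Markov's inequality to $e^{\ell\Lambda}$. As $\ell^2=2\log m$, we obtain
\[\PP(E\cap\cC)\le m^{-2(\chi+k+\lambda g)+(\chi+k+\lambda^2v)+o(1)}.\]
It remains to divide by $\PP(\cC)$. For the last sentence, take $\lambda$ small or $\lambda=g/v$.
\end{proof}

\subsection{Upper bound}

We work on $\cC\cap\cG$. By Lemma \ref{l:red}(ii), a bad cycle is an equilibrium or follows a cycle of $f$. We distinguish five cases, and give in brackets the values for uniform $\nu$.

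\paragraph*{1. Bad equilibria.}
If $ab$ is an equilibrium with $a\ne *$, then $b=f(a)$ and $N_{ab}\ge N_{ba}$. Hence $b\ne *$ and $D_a\ge R_{ba}$. Apply Lemma \ref{l:chern} to the arrow $a\to b$, with
\[W=D_a-R_{ba}+\frac{s+t}sS_1,\qquad d_1=-\frac{s+t}s,\qquad g=\frac{s+t}\sigma,\qquad v=\frac{(s+t)^2-2t^2}s .\]
We may take $\theta=g^2/v>1$. Summing over the pairs $ab$ gives $m^{1-\theta+o(1)}$. [This is $m^{-2/7+o(1)}$.]

\paragraph*{2. Cycles of $f$ of length two avoiding $*$.}
Both $a\to b$ and $b\to a$ are strong, and $\Cov(S_{ab},S_{ba})=-y$. Apply the lemma to the single arrow $a\to b$, with
\[W=S_{ab}+\frac ysS_1,\qquad d_1=-\frac ys,\qquad g=\frac{s+y}\sigma,\qquad v=\frac{s^2-y^2}s .\]
We may take $\theta=(s+y)/(s-y)>1$, and the sum over pairs is again $m^{1-\theta+o(1)}$. [This is $m^{-1/2+o(1)}$.]

\paragraph*{3. Cycles of $f$ of fixed length $k\ge3$ avoiding $*$.}
Take $k$ arrows $a_i\to f(a_i)$ that avoid $*$, with distinct $a_i$, and let $\bar Z=\frac1k\sum_iZ_{*a_i}$. For each $i$ we have $X_*+Z_{*a_i}\le S_i$. Averaging and using \eqref{e:D} gives
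\begin{equation}\label{e:avoid}
-X'-\bar Z+\frac1k\sum_i(S_i-\sigma\ell)\ge\gamma\ell-1 .
\end{equation}
When the arrows form a cycle, apply the lemma with $W=-X'-\bar Z$, $d_i=1/k$, $g=\gamma$ and $v=r+z/k$. The expected number of such cycles is at most $m^{-\theta_k+o(1)}$, for some $\theta_k>0$. The same bound holds for the expected number of disjoint unions of cycles, each of length at least $3$, of total length $k$.

[Here $d_ig/v=\gamma/(k/3+3)<1/\sigma$, so $\theta_k=\gamma^2/(\frac13+\frac3k)$. This increases with $k$, and $\theta_3=\kappa$.]

\paragraph*{4. Long cycles of $f$.}
Inequality \eqref{e:avoid} also holds along a path of $f$ of $k$ steps through distinct candidates other than $*$. It implies that
\[-X'\ge\tfrac34\gamma\ell\qquad\text{or}\qquad-\bar Z+\frac1k\sum_i(S_i-\sigma\ell)\ge\tfrac14\gamma\ell-1 .\]
The first event does not depend on the path. The lemma with no arrow bounds its probability by $m^{-9\gamma^2/(16r)+o(1)}$. [The exponent is $\frac{27}{16}\gamma^2>\kappa$.]

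For the second event we have $v=z/k$, and we take $\lambda=k\lambda_0$ with $\lambda_0=\min(\frac1\sigma,\frac\gamma{4z})$. Then $\theta\ge k\lambda_0\gamma/4$. Fix $k=k_1$ large enough that $\theta\ge2$. The sum over the at most $m^{k_1+1}$ paths is at most $m^{-1+o(1)}$. We may thus assume that every cycle of $f$ has at most $k_1$ members other than $*$.

\paragraph*{5. Bad cycles in which $*$ sometimes leads.}
The leaders run through a cycle $*,a_1,\dots,a_j$ of $f$, with $j\le k_1$. When $*$ takes the lead from $a_j$, the outcome is ${*}b$ with $b\in\{a_j,f_2(a_j)\}$. She must lose the lead at the next poll, since otherwise the orbit would reach the equilibrium ${*}a_1$. Hence $N_{*b}\le N_{a_1*}$, which forces $b\ne a_1$ and reads
\[D_*+Y_b+Z_{*b}\le S_{a_1*}.\]
Either $b$ is one of $a_2,\dots,a_j$, or $b=f_2(a_j)$ lies outside the cycle. In both cases there is a path $*\to a_1\to\dots\to b$ through distinct candidates, made of $k$ strong arrows, with $2\le k\le k_1+1$. Number these arrows in order. We have $\Cov(Y_b+Z_{*b},S_k)=-z$, and $Y_b+Z_{*b}$ is uncorrelated with $D_*$ and with the other $S_i$. By \eqref{e:D}, the lemma applies with
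\[W=-Y_b-Z_{*b}-\frac zsS_k,\qquad d_1=1,\qquad d_k=\frac zs,\qquad g=\rho-\frac{s+z}\sigma,\qquad v=t-\frac{z^2}s,\]
the other $d_i$ being zero. Here $g>0$, because $\sigma\rho>s+t>s+z$. There are at most $m^k$ such paths, so the total is at most $m^{-\theta+o(1)}$ with $\theta>0$.

[Here $g=5-13/\sqrt{10}$ and $v=4.1$. Thus $g/v<0.22<1/\sigma$ and $\theta=g^2/v>0.19$.]

\medskip
After case 4, only finitely many values of $k$ occur in cases 3 and 5. Adding up the bounds proves the first part of Theorem \ref{t:MLR}, and the upper bound $m^{-\kappa+o(1)}$ in the second part.

\subsection{Lower bound for uniform thresholds}

Let $J=\{*,a_1,a_2,a_3\}$ and $S_i=S_{a_{i+1}a_i}$, with indices modulo $3$, and fix a small $\varepsilon>0$. Let $B\in\cF_J$ be the event that, for all $i$,
\begin{gather*}
D_*>(\rho+\varepsilon)\ell,\qquad S_i>(\sigma+\varepsilon)\ell,\qquad S_{*a_i}<S_i,\\
S_{a_ia_{i+1}}<S_{i+1},\qquad R_{a_i*}<D_* .
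\end{gather*}
In the Gaussian array, the eight variables $D_*,X',S_i,Z_{*a_i}$ are independent. Require that
\begin{align*}
D_*/\ell&\in[\rho+2\varepsilon,\rho+3\varepsilon],&X'/\ell&\in[-\tfrac14\gamma-\varepsilon,-\tfrac14\gamma],\\
S_i/\ell&\in[\sigma+3\varepsilon,\sigma+4\varepsilon],&Z_{*a_i}/\ell&\in[-\tfrac34\gamma-\varepsilon,-\tfrac34\gamma].
\end{align*}
Since $(\frac14\gamma)^2/r+3(\frac34\gamma)^2/z=\frac34\gamma^2=\kappa$, this has probability $m^{-\chi-3-\kappa-O(\varepsilon)+o(1)}$. It implies
\[S_{*a_i}=\tfrac23D_*+X'+Z_{*a_i}\le(\sigma+2\varepsilon)\ell,\]
so the first three conditions of $B$ hold with a margin $\varepsilon\ell$. Given the eight variables, $S_{a_ia_{i+1}}$ and $R_{a_i*}$ have bounded variances and respective means
\[\frac{xS_{i-1}-yS_i}s=\big(\tfrac12\sigma+O(\varepsilon)\big)\ell,\qquad S_{i-1}-\Big(1+\frac yz\Big)Z_{*a_i}=\big(\sigma+\tfrac54\gamma+O(\varepsilon)\big)\ell .\]
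As $\sigma+\frac54\gamma<3.4<\rho$, the last two conditions hold with the same margin, with conditional probability $1-o(1)$. Lemma \ref{l:coup}(a) now gives $\PP(B)\ge m^{-\chi-3-\kappa-O(\varepsilon)-o(1)}$ for the true array.

Condition on $\cF_J$, with $J$ regular and $B$ satisfied. By Lemma \ref{l:coup}(b) and a union bound, with probability $1-o(1)$ every $c\notin J$ satisfies $R_{c*}<(\rho+\varepsilon)\ell$ and $S_{ca_i}<(\sigma+\varepsilon)\ell$ for all $i$. Then $*$ is the Condorcet winner, and $a_1,a_2,a_3$ form a cycle of $f$.

Let $\Xi$ be the number of cycles of $f$ of length $3$ avoiding $*$. Summing over triples, dividing by $\PP(\cC)$ and letting $\varepsilon\to0$, we get $\EE_*\Xi\ge m^{-\kappa-o(1)}$. On the other hand, case 3 gives $\EE_*[\Xi(\Xi-1)]\le m^{-\theta_6+o(1)}$, where $\theta_6=\frac65\gamma^2>\kappa$. Hence
\[\PP_*(\Xi\ge1)\ge\EE_*\Xi-\EE_*[\Xi(\Xi-1)]\ge m^{-\kappa-o(1)}.\]
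By Lemma \ref{l:red}(ii), there is a bad cycle whenever $\Xi\ge1$. This completes the proof of Theorem \ref{t:MLR}.\qed

\section{Conclusion}

In large impartial electorates that have a Condorcet winner, adding candidates does not make bad cycles the norm. Under the Leader Rule, the strength needed to win every duel matches the strength needed to take the lead in a poll. Bad cycles then survive in about one profile out of fifteen, with small basins of attraction. Thresholds of any fixed non-trivial law tip this balance in favor of the Condorcet winner, and bad cycles disappear, although very slowly for uniform thresholds.

Our results do not say whether the probability of a bad cycle under the Leader Rule is monotone in $m$, nor where the curves of the two heuristics cross. They also leave open the spatial cultures of \cite{Klo20}, and the case of a fixed number of voter types, where the Gaussian approximation is not available.

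\end{document}
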